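\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\diam}{diam}

\title{Exact distributed Nash equilibrium seeking for aggregative games\\ over arbitrarily switching directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns continuous-time equilibrium seeking for aggregative games with coupled constraints when the links are one-way, unbalanced and arbitrarily switching. We show that, on strongly connected graphs, the players can reproduce the full-information dynamics exactly after a finite time that does not depend on the network. The gains are constant, and the dimension of the messages and of the memory does not grow with the number of players. The result rests on a solution of the exact average tracking problem for switching directed graphs. We give two non-smooth trackers. One is anonymous and uses out-degrees. The other uses labels and nothing about the graph, and all its constants are polynomial in the number of players. Exact tracking is shown to be impossible for anonymous agents without out-degrees, and under mere joint connectivity.
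\end{abstract}

\section{Introduction}

Generalized Nash equilibria (GNE) describe selfish agents who draw on shared resources, as in communication networks, power systems and markets \cite{FK}. In an aggregative game, each cost depends on the other players only through an average. A player then has to estimate only this average and the multiplier of the shared constraints, so its messages need not grow with the number $N$ of players \cite{KNS,BNG}.

Distributed algorithms usually form these estimates by linear consensus. The estimates lag behind the decisions, and the lag is absorbed by stronger monotonicity assumptions or by restrictions on the steps. For example, \cite{BNG} treats cocoercive games on time-varying undirected graphs with vanishing steps, and \cite{DN} treats strongly monotone games on fixed balanced digraphs. Time-varying digraphs are allowed in \cite{NNN}, for strongly monotone games without coupled constraints, with every player estimating the whole strategy profile.

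Liang, Yi and Hong \cite{LYH} took another route. They estimated the aggregate and the multiplier with the sign-based tracker of Chen, Cao and Ren \cite{CCR}, whose error vanishes even while the decisions keep moving. This separates the network from the game, and it let them handle nonlinear aggregates and strict monotonicity with constant gains. The same device appears in later work such as \cite{SH}. It needs undirected links, because the two ends of a link must compute opposite corrections.

For signals about which only a rate bound is known, the exact trackers of \cite{CCR,GF,AAS} all have this restriction; see \cite{Kia} for a survey. On switching balanced digraphs, \cite{KCM} obtains a bounded error. On fixed unbalanced digraphs, \cite{SCR} obtains a vanishing error under further conditions on the signals. A single leader can be followed exactly on a switching digraph \cite{CRM}. Running $N$ copies of that estimator gives the average, but with $N$-dimensional messages, which forfeits the benefit of aggregation. To our knowledge, no exact average tracker of dimension independent of $N$ was known for switching digraphs, even balanced ones.

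The aim of this paper is to determine whether the separation of network and game survives the loss of two-way links. It does, and our contributions are the following.
\begin{itemize}
\item We give an anonymous tracker that is exact in finite time on every measurably switching, strongly connected digraph (Theorem \ref{thm:I}). Each agent keeps two scalars, knows its out-degree, and broadcasts one scalar and one sign. The settling time depends on neither $N$ nor the graph. Under sampling and a dwell-time condition, the error is of the order of the sampling period (Theorem \ref{thm:sample}).
\item Like push-sum, that tracker passes mass along edges. It therefore needs out-degrees, and on some graphs an exponentially large gain. We give a second exact tracker, for labeled agents, that needs neither (Theorem \ref{thm:II}). Each agent keeps four scalars and broadcasts two.
\item With either tracker, the players follow the full-information primal-dual dynamics exactly after a finite time. They converge to the variational GNE under the assumptions that \cite{LYH} places on the game (Theorem \ref{thm:game}).
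\item We show that connectivity cannot be relaxed to joint connectivity, that out-degrees and labels cannot both be dropped, and that the gain of the first tracker is optimal among mass-passing schemes up to a factor $O(N)$ (Theorem \ref{thm:limits}).
\end{itemize}

Several ingredients are borrowed. Conserving a sum by means of out-degrees comes from push-sum \cite{KDG}, and storing the discrepancy in a surplus variable comes from \cite{CI}. Taking the sign of a sum of differences comes from \cite{CRM}. Round-robin scheduling is standard in networked control \cite{NT}, and so is doubling a time scale after a detected inconsistency in distributed computing (see, e.g., \cite{DV}). Two mechanisms are new here. The first keeps all surpluses of one sign at every instant. The second forces every solution of a discontinuous system to behave as an infinitely fast round robin.

\emph{Notations}: $\mathbf 1$ is the all-ones vector, $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell_1$ norms, and $\col$ stacks vectors. For $h\in\mathbb R^N$, $\bar h=\frac1N\sum_ih_i$ and $\osc(h)=\max_ih_i-\min_ih_i$. We write $P_C$ for the projection onto a closed convex set $C$, $\mathcal JF$ for a Jacobian, and $\mathbb I[\cdot]$ for an indicator. Also $s^+=\max\{s,0\}$ and $\sgn 0=0$.

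\section{Preliminaries}

This section collects what we need about discontinuous systems and directed graphs.

Consider $\dot z=f(t,z)$, where $f$ is Borel and grows at most linearly in $z$, uniformly on bounded time intervals. A \emph{solution} is a locally Lipschitz function $z$ such that
\[
\dot z(t)\in\bigcap_{\varepsilon>0}\overline{\mathrm{co}}\,\{f(t,z')\,:\,\|z'-z(t)\|<\varepsilon\}\quad\text{for almost all }t.
\]
This is Krasovskii's notion \cite{Hajek}, and it is always applied to the vector field of the whole network. It includes all Filippov and Carath\'eodory solutions. Our positive results hold for every solution, so uniqueness is not needed. The following standard facts will be used throughout.
\begin{enumerate}[(P1)]
\item For almost all $t$, every closed convex set that contains $f(t,z')$ for all $z'$ near $z(t)$ contains $\dot z(t)$. In particular, an equation whose right-hand side is continuous at $z(t)$ holds in the ordinary sense.
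\item Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence the derivative of a finite maximum equals, almost everywhere, that of \emph{each} function attaining it.
\item If $g$ is Lipschitz and $\dot g\le0$ almost everywhere on $\{g>c\}$, then $g(t)\le\max\{c,g(t_0)\}$ for $t\ge t_0$.
\end{enumerate}

\begin{lemma}\label{lem:sol}
\begin{enumerate}[1)]
\item Let $z^\nu$ be Lipschitz with $\dot z^\nu(t)=f(t,\tilde z^\nu(t))$ on a bounded interval. If $z^\nu$ and $\tilde z^\nu$ converge uniformly to $z$, then $z$ is a solution.
\item Define the sample-and-hold approximations by $\dot z^\tau(t)=f(t,z^\tau(\tau\lfloor t/\tau\rfloor))$ and $z^\tau(0)=z_0$. Every sequence $\tau\to0$ has a subsequence along which $z^\tau$ converges locally uniformly to a solution on $[0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In 1), the derivatives are bounded, so they converge weakly in $L^2$ to $\dot z$. By Mazur's lemma, convex combinations of their tails converge to $\dot z$ almost everywhere, which gives the inclusion. Part 2) follows from Gronwall's inequality, the Arzel\`a--Ascoli theorem and 1).
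\end{proof}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without loops on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. An edge $(j,i)$ means that $i$ hears $j$. We write $\mathcal N_i$ for the in-neighbors of $i$, $\mathcal O_j$ for the out-neighbors of $j$, and $d_j=|\mathcal O_j|$. The graph is \emph{balanced} if $|\mathcal N_i|=d_i$ for all $i$. It is \emph{strongly connected} if an edge enters every nonempty proper subset of $\mathcal V$. Define the matrix $Q$ by
\[
(Qh)_j=\sum_{i\in\mathcal O_j}(h_j-h_i),
\]
and let $\kappa(\mathcal G)$ be the least constant such that $\osc(h)\le\kappa(\mathcal G)\|Qh\|_1$ for all $h\in\mathbb R^N$.

\begin{lemma}\label{lem:kappa}
If $\mathcal G$ is strongly connected, then $\kappa(\mathcal G)\le(N-1)!$. If it is also balanced, then $\kappa(\mathcal G)\le(N-1)/2$.
\end{lemma}

\begin{proof}
Let $h$ be nonconstant and put $g_i=\max_jh_j-h_i\ge0$. Then $g_i\le d_jg_j+|(Qh)_j|$ for every edge $(j,i)$. Iterating along a shortest path $v_0,\dots,v_k$ from a maximizer of $h$ to a minimizer gives
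\[
\osc(h)\le d_{v_1}\cdots d_{v_{k-1}}\|Qh\|_1 .
\]
The node $v_s$ has no edge to $v_{s+2},\dots,v_k$, so $d_{v_s}\le N-k+s$. This proves the first bound.

Now let $\mathcal G$ be balanced, and let $h'<h''$ be consecutive values of $h$. Shift $h$ so that $h'=0$, and put $S=\{i:h_i>0\}$. By balance,
\[
\sum_{j\in S}(Qh)_j=\sum_{(j,i)\in\mathcal E,\ j\notin S,\ i\in S}h_i\;-\sum_{(j,i)\in\mathcal E,\ j\in S,\ i\notin S}h_i\ \ge\ h''-h'.
\]
The left side is at most $\frac12\|Qh\|_1$, because $\mathbf 1^TQh=0$. There are at most $N-1$ such gaps, and adding them proves the second bound.
\end{proof}

\section{Problem Formulation}

We use the game of \cite{LYH}. Player $i\in\mathcal V$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ and pays $\vartheta_i(x_i,\sigma(x))$, where
\[
\sigma(x)=\frac1N\sum_{i}\varphi_i(x_i)\in\mathbb R^m .
\]
The profile $x$ must lie in $\Omega\cap\mathcal X$, where $\Omega=\prod_i\Omega_i$, $\mathcal X=\{x:Ax=b\}$, $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\mathbb R^l$. Put
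\[
G_i(x_i,s)=\nabla_{x_i}\vartheta_i(x_i,s)+\tfrac1N\mathcal J\varphi_i(x_i)^T\nabla_s\vartheta_i(x_i,s),
\qquad F(x)=\col\big(G_i(x_i,\sigma(x))\big).
\]
A \emph{variational GNE} is a point $x^*\in\Omega\cap\mathcal X$ such that $(x-x^*)^TF(x^*)\ge0$ for all $x\in\Omega\cap\mathcal X$.

\begin{assumption}\label{as:game}
The maps $\vartheta_i$ and $\varphi_i$ are twice continuously differentiable, $F$ is strictly monotone on $\Omega$, the sets $\Omega_i$ are compact and convex, and $0$ lies in the relative interior $\rint(\Omega-\mathcal X)$.
\end{assumption}

Players with full information could run the projected primal-dual dynamics
\begin{equation}\label{eq:central}
\dot x=P_\Omega\big(x-F(x)-A^T\lambda\big)-x,\qquad \dot\lambda=Ax-b .
\end{equation}

\begin{lemma}[{\cite[Theorems 1 and 2]{LYH}}]\label{lem:kkt}
Under Assumption \ref{as:game} there is a unique variational GNE $x^*$. System \eqref{eq:central} has an equilibrium, and all its equilibria have $x=x^*$.
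\end{lemma}

On the network we assume only the following. No balance and no dwell time are required.

\begin{assumption}\label{as:graph}
The map $t\mapsto\mathcal G(t)$ is Borel, and every $\mathcal G(t)$ is strongly connected.
\end{assumption}

Fix $\bar f>0$. Scalar signals $r_1,\dots,r_N$ are \emph{admissible} if each is $\bar f$-Lipschitz.

\begin{definition}
In a \emph{tracker}, agent $i$ has a state $z_i$ initialized from $r_i(0)$, and broadcasts a message computed from $(t,z_i,r_i)$. It sets $\dot z_i$ from $(t,z_i,r_i)$, the multiset of messages it currently hears and, if the tracker \emph{uses out-degrees}, $d_i(t)$. These rules are Borel and of linear growth. The estimate $\eta_i$ is a continuous function of $(z_i,r_i)$. The tracker is \emph{anonymous} if no rule depends on $i$. It is \emph{exact} if, for all admissible signals, every solution satisfies $\eta_i(t)=\bar r(t)$ for all $i$ and all $t\ge T$, where $T$ depends only on $r(0)$ and the parameters.
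\end{definition}

\noindent\textbf{Problem 1:} Under Assumption \ref{as:graph}, construct an exact tracker whose states and messages have dimension independent of $N$, and use it to make the players follow \eqref{eq:central} exactly after a finite time.

\medskip
Two comments on this formulation are in order.
\begin{itemize}
\item Exactness asks for more than convergence to $x^*$. The error must vanish while the signals are still moving in an unknown way, and it must stay zero through every change of the graph.
\item A sender learns nothing about the states of its receivers. The antisymmetric edge corrections of \cite{CCR,LYH} are therefore unavailable.
\end{itemize}

\section{Main Results}

We state the algorithms first, then prove that they work, and then examine their limits.

\subsection{Distributed Algorithm}

\textbf{Tracker I (anonymous, with out-degrees).} Let $\bar\kappa\ge\kappa(\mathcal G(t))$ for all $t$. By Lemma \ref{lem:kappa}, $\bar\kappa=(N-1)!$ is always valid. Choose
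\begin{equation}\label{eq:gains}
\beta>0,\qquad \gamma>\beta+\bar f,\qquad \alpha>(N-1)\bar\kappa L,\qquad\text{where } L=\bar f+\beta+\gamma .
\end{equation}
Agent $i$ starts from $\zeta_i(0)=0$ and $\eta_i(0)=r_i(0)$, broadcasts $(\eta_i,\sgn e_i)$, and runs
\begin{equation}\label{eq:I}
\left\{\begin{aligned}
\dot\zeta_i&=\alpha\Big(\sum_{j\in\mathcal N_i}\sgn e_j-d_i\sgn e_i\Big), & e_i&=r_i+\zeta_i-\eta_i,\\
\dot\eta_i&=\beta\sgn D_i+\gamma\sgn(D_i+e_i), & D_i&=\sum_{j\in\mathcal N_i}(\eta_j-\eta_i).
\end{aligned}\right.
\end{equation}
The surpluses $e_i$ add up to $N(\bar r-\bar\eta)$. The first equation cancels surpluses of opposite signs. Whoever still holds a surplus therefore knows the direction in which the whole network has to move.

\medskip
\noindent\textbf{Tracker II (labeled, without out-degrees).} Suppose first that the $r_i$ are $1$-Lipschitz and $r(0)=0$. Agent $i$ has states $a_i,y_i,\rho_i,\eta_i$, all initially zero, and broadcasts $(a_i,y_i)$. If $a_i>0$, let $\delta_i$ be the largest number $2^k\le a_i$ with $k\in\mathbb Z$, and put
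\[
u_i=P_{[-1,1]}(y_i/\delta_i),\qquad \chi_i=\mathbb I\big[\lfloor t/\delta_i\rfloor\equiv i \ (\mathrm{mod}\ N)\big].
\]
If $a_i\le0$, put $\delta_i=u_i=\chi_i=0$. With $w_i=r_i-\rho_i$, the dynamics are
\begin{equation}\label{eq:II}
\left\{\begin{aligned}
\dot\eta_i&=2u_i,\qquad \dot\rho_i=2N\chi_iu_i,\\
\dot y_i&=8\chi_i\sgn(\delta_i\sgn w_i-y_i)+16(1-\chi_i)\sgn\sum_{j\in\mathcal N_i}(\delta_iu_j-y_i),\\
\dot a_i&=\mathbb I\Big[a_i<\tfrac32\max_{j\in\mathcal N_i}\delta_j\Big]
+\frac1{20N}\Big(\mathbb I\big[|w_i|>60N^2a_i\big]+\max_{j\in\mathcal N_i}|u_i-u_j|\Big).
\end{aligned}\right.
\end{equation}
For general admissible signals, agent $i$ feeds $P_{[-t,t]}(r_i(t)/2\bar f)$ into \eqref{eq:II} and outputs $2\bar f\eta_i$.

Here the agents speak in turn, in slots of length $\delta_i$. The speaker ($\chi_i=1$) announces through $y$ the sign of its unreported backlog $w_i$, and everyone integrates the announcement. Any inconsistency increases some $a_i$, and with it the slot length.

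\medskip
\noindent\textbf{Equilibrium seeking.} Choose $\bar f>0$ such that
\begin{equation}\label{eq:fbar}
\bar f\ge\max\big\{\|\mathcal J\varphi_i(x_i)\|\diam\Omega_i,\ N\|A_ix_i-b_i\|\big\}\qquad\text{for all }i\text{ and }x_i\in\Omega_i .
\end{equation}
Starting from $x_i(0)\in\Omega_i$ and $\mu_i(0)=0$, player $i$ runs
\begin{equation}\label{eq:game}
\dot x_i=P_{\Omega_i}\big(x_i-G_i(x_i,\hat\sigma_i)-A_i^T\lambda_i\big)-x_i,\qquad \dot\mu_i=N(A_ix_i-b_i).
\end{equation}
The vector $\col(\hat\sigma_i,\lambda_i)$ is the output of $m+l$ copies of either tracker, applied to the components of $\col(\varphi_i(x_i),\mu_i)$.

\subsection{Convergence Analysis}

For Tracker I, define
\[
p=\sum_ie_i^+,\quad q=\sum_i(-e_i)^+,\qquad W_1=\min\{p,q\},\quad W_2=\osc(\eta),\quad W_3=|\bar\eta-\bar r| .
\]
The first equation of \eqref{eq:I} reads $\dot\zeta=-\alpha Q^T\sgn e$. Since $Q\mathbf 1=0$, (P1) shows that $\mathbf 1^T\zeta$ is constant. Also $|\dot W_2|\le2L$ and $|\dot W_3|\le L$ almost everywhere.

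\begin{lemma}\label{lem:three}
Let Assumption \ref{as:graph} and \eqref{eq:gains} hold, and let the signals be admissible. Consider a solution of \eqref{eq:I} from any initial state with $\mathbf 1^T\zeta=0$. For almost all $t$:
\begin{enumerate}[1)]
\item if $W_1>0$, then $\dot W_1\le(N-1)L-\alpha/\bar\kappa<0$;
\item if $W_1=0<W_2$, then $\dot W_2\le-2\beta$;
\item if $W_2=0<W_3$, then $\dot W_3\le-(\gamma-\beta-\bar f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Split $\mathcal V$ into $\mathcal V^+,\mathcal V^-,\mathcal V^0$ according to the sign of $e_i(t)$. The first two sets are nonempty. By (P2), $\dot e_i=0$ on $\mathcal V^0$. By (P1), $\dot\zeta=-\alpha Q^Tv$ for some $v\in[-1,1]^N$ with $v_i=\pm1$ on $\mathcal V^\pm$.

Let $h_j$ be the probability that the simple random walk along the edges of the frozen graph $\mathcal G(t)$, started at $j$, visits $\mathcal V^+$ before $\mathcal V^-$. Then $0\le h\le1$, with $h=1$ on $\mathcal V^+$ and $h=0$ on $\mathcal V^-$. The vector $Qh$ is nonnegative on $\mathcal V^+$, nonpositive on $\mathcal V^-$ and zero on $\mathcal V^0$. The unknown entries of $v$ therefore drop out:
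\[
v^TQh=\|Qh\|_1\ge1/\bar\kappa .
\]
Since $\dot e$ vanishes on $\mathcal V^0$, we have
\begin{align*}
\dot p&=h^T\dot e=h^T(\dot r-\dot\eta)-\alpha\|Qh\|_1,\\
\dot q&=(h-\mathbf 1)^T\dot e=(h-\mathbf 1)^T(\dot r-\dot\eta)-\alpha\|Qh\|_1 .
\end{align*}
Both $\|h\|_1$ and $\|h-\mathbf 1\|_1$ are at most $N-1$, and $|\dot r_i-\dot\eta_i|\le L$. This proves 1).

2) All surpluses have the same weak sign, and by symmetry we may take $e\ge0$. Some minimizer $i$ of $\eta$ hears an agent who is not a minimizer. Then $D_i>0$ and $D_i+e_i>0$, so $\dot\eta_i=\gamma+\beta$. Likewise some maximizer $j$ has $D_j<0$, so $\dot\eta_j\le\gamma-\beta$. By (P2), $\dot W_2=\dot\eta_j-\dot\eta_i\le-2\beta$.

3) Now $D=0$, and all $\dot\eta_i$ are equal by (P2). If $\bar\eta<\bar r$, then $\sum_ie_i=N(\bar r-\bar\eta)>0$. Some agent has $e_i>0$, so the common velocity is at least $\gamma-\beta$. The case $\bar\eta>\bar r$ is symmetric.
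\end{proof}

The vector $h$ is used at one instant only and is never differentiated. This is why the speed of switching plays no role.

\begin{theorem}\label{thm:I}
Under Assumption \ref{as:graph} and \eqref{eq:gains}, Tracker I is exact, with
\[
T=\frac{\gamma\,\osc(r(0))}{\beta(\gamma-\beta-\bar f)} .
\]
\end{theorem}

\begin{proof}
Since $e(0)=0$, Lemma \ref{lem:three} and (P3) give $W_1\equiv0$. Hence $W_2=0$ for all $t\ge T_1=\osc(r(0))/2\beta$. Since $W_3(0)=0$, we have $W_3(T_1)\le LT_1$. So $W_3=0$ from time $T_1+LT_1/(\gamma-\beta-\bar f)=T$ on.
\end{proof}

We turn to Tracker II. The proof shows that errors can be created only while some $a_i$ grows. It then shows that the protocol works so well at every positive slot length that $\max_ia_i$ can never pass from one power of two to the next. Starting from zero, it must stay at zero.

\begin{theorem}\label{thm:II}
Under Assumption \ref{as:graph}, Tracker II is exact, with $T=\max_i|r_i(0)|/\bar f$.
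\end{theorem}

\begin{proof}
The signal $P_{[-t,t]}(r_i/2\bar f)$ is $1$-Lipschitz, vanishes at $t=0$, and equals $r_i/2\bar f$ for $t\ge T$. It therefore suffices to prove $\eta_i\equiv\bar r$ for \eqref{eq:II} with $1$-Lipschitz signals and $r(0)=0$.

\emph{Step 1: the errors are controlled by $a$.} Each $a_i$ is nondecreasing. We have $|\dot w_i|\le1+2N\le3N$, and $60N^2\dot a_i\ge3N$ wherever $|w_i|>60N^2a_i$. By (P3),
\begin{equation}\label{eq:backlog}
|w_i|\le60N^2a_i\quad\text{at all times.}
\end{equation}
Next we claim that, at \emph{every} state, the right-hand sides of \eqref{eq:II} satisfy
\begin{equation}\label{eq:cone}
\Big|\dot\eta_i-\frac1N\sum_k\dot\rho_k\Big|\le40N\sum_k\dot a_k .
\end{equation}
The left side equals $2|u_i-\sum_k\chi_ku_k|$. There are three cases.
\begin{itemize}
\item If all $\delta_k$ are zero, the left side is zero.
\item If all $\delta_k$ are equal and positive, exactly one agent $k$ has $\chi_k=1$. Summing along a simple path from $k$ to $i$ gives
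$|u_i-u_k|\le\sum_s\max_{j\in\mathcal N_s}|u_s-u_j|\le20N\sum_s\dot a_s$.
\item Otherwise, strong connectivity gives an edge $(j,k)$ with $\delta_j>\delta_k$. Then $a_k<\delta_j$, so $\dot a_k\ge1$, while the left side is at most $2(N+1)$.
\end{itemize}
Inequality \eqref{eq:cone} defines a closed convex set of velocities, so by (P1) it holds along every solution. If $a\equiv0$, then \eqref{eq:backlog} and \eqref{eq:cone} give $\eta_i\equiv\bar\rho\equiv\bar r$. It remains to prove that $a\equiv0$.

\emph{Step 2: a doubling would take long.} Suppose that $\hat a=\max_ia_i$ is not identically zero. Since $\hat a$ is continuous and nondecreasing with $\hat a(0)=0$, there are a power of two $\delta$ and times $t_0<t_*$ such that
\[
\hat a(t_0)=\delta,\qquad \hat a(t_*)=2\delta,\qquad \delta<\hat a<2\delta\ \text{ on }(t_0,t_*).
\]
For $t<t_*$, all states near the current one have $\delta_j\le\delta$ for every $j$. This has two consequences. First, $|y_i|$ decreases wherever it exceeds $\delta$, so $|y_i|\le\delta$ on $[0,t_*]$. Second, $\dot a_i\le3/(20N)$ wherever $a_i>\frac32\delta$, so
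\[
\hat a(t)\le\tfrac32\delta+\frac{3(t-t_0)}{20N}\quad\text{on }[t_0,t_*].
\]
Put $t_1=t_0+N\delta$ and $t_2=t_1+\delta$. The last bound gives $t_2<t_*$ and $\hat a(t_2)\le1.8\,\delta$.

\emph{Step 3: the slot lengths agree.} Let $t\in(t_0,t_*)$ be a time at which some $a_i\le\delta$. One such agent $i$ hears an agent $j$ with $\delta<a_j<2\delta$. Thus $\dot a_i\ge1$ for almost all such $t$, and (P2) then excludes $a_i=\delta$. So $\sum_k\min\{a_k,\delta\}$ grows at rate at least one at these times. This sum stays in $[\delta,N\delta]$, and the $a_i$ are nondecreasing. Hence all $a_i$ lie in $(\delta,2\delta)$ on $[t_1,t_*)$.

On this interval, and for all nearby states, every $\delta_i$ equals $\delta$ and each $u_i$ is continuous in the state. There is exactly one speaker, determined by $t$ alone. Along the solution, $u_i=y_i/\delta$.

\emph{Step 4: the announcements agree.} Let $t\in[t_1,t_*)$ and $\osc(y)>0$. The set of maximizers and the set of minimizers of $y$ are disjoint. If one of these sets does not contain the speaker, it contains a listener who hears an agent outside it. By (P2), that extreme value moves inward at speed $16$. An extreme value attained by the speaker moves at speed at most $8$. So $\osc(y)$ decreases at rate at least $8$. It is at most $2\delta$ at $t_1$, and therefore $u_1=\dots=u_N$ on $[t_2,t_*)$.

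\emph{Step 5: the backlogs stay small.} Call the intervals $[k\delta,(k+1)\delta)$ slots, and the intervals $[kN\delta,(k+1)N\delta)$ frames. Each frame contains one slot of agent $i$. Suppose $w_i>0$ in the interior of a frame contained in $[t_2,t_*)$. During the slot of $i$, we have $\dot y_i=8$ wherever $y_i<\delta$. So $u_i=1$ on at least the last three quarters of the slot, and $\rho_i$ gains at least
\[
2N\big(\tfrac34\delta-\tfrac14\delta\big)=N\delta .
\]
Over the frame $r_i$ gains at most $N\delta$, so $w_i$ is no larger at its end than at its start. The case $w_i<0$ is symmetric.

Over part of a frame, $w_i$ changes by at most $3N\delta$. For $t\in[t_2,t_*)$, go back to the last zero of $w_i$, or to $t_2$ if there is none. The resulting interval consists of whole frames and at most two partial ones. With \eqref{eq:backlog} we obtain
\[
|w_i(t)|\le|w_i(t_2)|+6N\delta\le60N^2\cdot1.8\,\delta+6N\delta\le60N^2\cdot1.9\,\delta .
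\]

Finally, let $t\in[t_2,t_*)$ and $a_i>1.9\,\delta$. Both indicators in the equation for $a_i$ vanish near the current state, and the remaining term is continuous and zero there. Hence $\dot a_i=0$. By (P3), $\hat a(t_*)\le1.9\,\delta$, which contradicts $\hat a(t_*)=2\delta$.
\end{proof}

\begin{rem}
Along ideal solutions of \eqref{eq:II}, $a$ and $y$ vanish identically, and the information is carried by the switching. The same happens in \cite{CCR,LYH}, where the edge corrections are signs of differences that vanish identically. The concrete meaning is given by Lemma \ref{lem:sol}: the outputs of the sample-and-hold approximations converge to the exact ones, uniformly on bounded intervals, with no retuning as $\tau\to0$. Tracker II relies on a common time and on error-free links, and we claim no robustness to their failure.
\end{rem}

We can now solve Problem 1.

\begin{theorem}\label{thm:game}
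Let Assumptions \ref{as:game} and \ref{as:graph} hold, and run \eqref{eq:game} with either tracker. Let $T$ be the largest settling time of the $m+l$ copies, as given by Theorem \ref{thm:I} or \ref{thm:II}, and put $\lambda=\frac1N\sum_i\mu_i$. Solutions exist on $[0,\infty)$, and each has the following properties.
\begin{enumerate}[1)]
\item For $t\ge T$, we have $\hat\sigma_i=\sigma(x)$ and $\lambda_i=\lambda$ for all $i$, and $(x,\lambda)$ solves \eqref{eq:central}.
\item $x(t)$ converges to the variational GNE $x^*$, and all $\lambda_i(t)$ converge to a common multiplier.
\end{enumerate}
\end{theorem}

\begin{proof}
The closed loop has linear growth, so solutions exist by Lemma \ref{lem:sol}.

1) The right-hand sides of \eqref{eq:game} are continuous in the state. By variation of constants, $x_i(t)$ is an average of $x_i(0)$ and of points of $\Omega_i$. Hence $x_i(t)\in\Omega_i$ and $\|\dot x_i\|\le\diam\Omega_i$, whatever the estimates are. By \eqref{eq:fbar}, all tracked signals are admissible.

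A signal enters \eqref{eq:I} only through $r_i+\zeta_i$, and it enters \eqref{eq:II} only through $r_i-\rho_i$. A small perturbation of $(x,\mu)$ thus acts on a tracker as a small perturbation of $\zeta$ or $\rho$. So each tracker component of a closed-loop solution is a solution of that tracker for the realized signals. Theorems \ref{thm:I} and \ref{thm:II} now give 1).

2) We use the Lyapunov function of \cite{LYH}. Put
\[
\theta=\col(x,\lambda),\quad\Theta=\Omega\times\mathbb R^l,\quad \widehat F(\theta)=\col(F(x)+A^T\lambda,\ b-Ax),\quad v=P_\Theta(\theta-\widehat F(\theta))-\theta .
\]
Then \eqref{eq:central} reads $\dot\theta=v$. The regularized gap $g=-v^T\widehat F-\frac12\|v\|^2$ is nonnegative on $\Theta$ and continuously differentiable, with $\nabla g=\widehat F-(\mathcal J\widehat F)^Tv+v$ \cite{Fuk}. For an equilibrium $\theta^*$, let $V=g+\frac12\|\theta-\theta^*\|^2$. For $t\ge T$,
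\[
\dot V=(v+\widehat F)^T(v+\theta-\theta^*)-v^T\mathcal J\widehat F\,v-\widehat F^T(\theta-\theta^*).
\]
The first term is nonpositive by the projection inequality. We have $v^T\mathcal J\widehat Fv\ge0$, because $\widehat F$ is monotone on $\Theta$ and $\theta+v\in\Theta$. Since $\widehat F(\theta^*)^T(\theta-\theta^*)\ge0$, it follows that
\[
\dot V\le-(F(x)-F(x^*))^T(x-x^*).
\]
So $\theta$ is bounded. By LaSalle's principle and strict monotonicity, its limit set is invariant and lies in $\{x=x^*\}$. On that limit set $\dot x=0$ and $\dot\lambda=Ax^*-b=0$, so it consists of equilibria. Choose $\theta^*$ among them. Then $V$ is nonincreasing and tends to $V(\theta^*)=0$ along a sequence of times, so $\theta(t)\to\theta^*$.
\end{proof}

\begin{rem}
Part 1) does not use monotonicity. Any convergence or rate result valid for all trajectories of \eqref{eq:central} holds for the distributed system from time $T$ on.

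With labels, the aggregative structure is needed only to keep the memory small. Let agent $i$ keep $N$ estimates with
$\dot\eta_{ik}=2Nu_i\,\mathbb I[\lfloor t/\delta_i\rfloor\equiv k\ (\mathrm{mod}\ N)]$, read as zero when $\delta_i=0$. The three cases of Step 1 give $|\dot\eta_{ik}-\dot\rho_k|\le40N^2\sum_s\dot a_s$, so $\eta_{ik}\equiv r_k$. Every agent then recovers every signal exactly, still from two-dimensional messages.
\end{rem}

\subsection{Necessity and Sampling}

The next result shows that the hypotheses are needed. Its second part adapts a known symmetry argument for discrete-time anonymous networks \cite{BV,HT}.

\begin{theorem}\label{thm:limits}
\begin{enumerate}[1)]
\item Suppose no edge enters a nonempty set $S\ne\mathcal V$ during $[t_1,t_2]$, where $t_1<t_2$. Then every tracker has, for some admissible signals with $r(0)=0$, a solution with nonzero error at time $t_2$.
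\item For $N\ge5$, no anonymous tracker without out-degrees has all its solutions converge to $\bar r$ on all fixed strongly connected digraphs, even for constant signals.
\item On a fixed strongly connected $\mathcal G$, consider any scheme that passes mass according to $\dot\zeta=-\alpha Q^Tv(t)$ with $v(t)\in[-1,1]^N$. If it keeps $\zeta+r-\bar r\mathbf 1$ bounded for all admissible signals, then $\alpha\ge\kappa(\mathcal G)\bar f$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Compare $r\equiv0$ with the input in which one agent outside $S$ has the signal $\bar f(t-t_1)^+$ and the others have zero. For each $\tau$, the two sample-and-hold approximations agree on $S$ up to time $t_2$. Along a common subsequence they converge to solutions that agree on $S$ at $t_2$. The two averages differ at $t_2$.

2) Split $\mathcal V$ into classes of sizes $k$ and $N-k$, with $k\in\{2,3\}$. Put a directed cycle on each class, and let each agent also hear exactly one agent of the other class. This graph is strongly connected. Give the first class the signal $1$ and the second the signal $0$. Every agent hears one agent of each class. In the sample-and-hold approximations, all agents of a class therefore have the same state, and the two class trajectories do not depend on $k$. The same holds for limits along a common subsequence. But $\bar r=k/N$.

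3) Let $h$ be nonconstant. Give a maximizer of $h$ the signal $\bar ft$, a minimizer the signal $-\bar ft$, and the other agents zero. Then $\bar r=0$, and
\[
\tfrac{d}{dt}\,h^T(\zeta+r)\ge\bar f\osc(h)-\alpha\|Qh\|_1 .
\]
Boundedness forces the right side to be nonpositive for every $h$.
\end{proof}

With $\beta=\bar f$ and $\gamma=3\bar f$, Tracker I needs $\alpha>5(N-1)\bar\kappa\bar f$. This is within a factor $O(N)$ of what the worst \emph{fixed} graph of the family demands of any mass-passing scheme.

Finally, Tracker I keeps its accuracy over unbounded time when it is sampled.

\begin{theorem}\label{thm:sample}
Under Assumption \ref{as:graph} and \eqref{eq:gains}, there are constants $K$ and $C$, depending only on $N,\bar\kappa,\bar f$ and the gains, with the following property. Apply the explicit Euler method to \eqref{eq:I} with any step $\tau>0$ and any admissible signals. If the graph changes only at sampling instants, at least $K$ steps apart, then
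\[
\limsup_{k\to\infty}\ \max_i|\eta_i(k\tau)-\bar r(k\tau)|\le C\tau .
\]
\end{theorem}

\begin{proof}
Solutions and Euler polygons both preserve $\mathbf 1^T\zeta=0$. So $\xi=\col(e,\eta-\bar r\mathbf 1)$ moves at bounded speed in the subspace $\Xi$ of vectors whose entries add up to zero. Let $W=c_1W_1+c_2W_2+W_3$, choosing first $c_2$ and then $c_1$ large. By Lemma \ref{lem:three} and (P2), there is $c>0$ such that $\dot W\le-c$ along solutions wherever $W>0$. The function $W$ is piecewise linear and positively homogeneous, and on $\Xi$ it vanishes only at $0$.

We claim that, for some $K$, every Euler polygon with at least $K$ steps on a fixed graph, of duration $\Delta$, satisfies
\begin{equation}\label{eq:block}
W_{\rm end}\le\max\{W_{\rm start}-c\Delta/2,\ \Delta\}.
\end{equation}
If not, take counterexamples on one graph whose numbers of steps tend to infinity. Scale time and amplitude by the same factor so that $\Delta=1$. Only the increments of the signals affect $\xi$, so we may take $r(0)=0$.

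Fix finitely many linear forms on $\Xi$, including the coordinates, whose signs determine the vector field and on whose sign cells $W$ is linear. Pass to a subsequence along which each form, evaluated at the initial points $\xi_\nu$, is bounded or tends to $\pm\infty$. Let $\xi_\nu''$ be the orthogonal projection of $\xi_\nu$ onto the common kernel of the bounded forms. Then $\xi_\nu-\xi_\nu''$ is bounded.

Translate the $\nu$th path by $\xi''_{\nu_0}-\xi''_\nu$, where $\nu_0$ is fixed and large and $\nu\ge\nu_0$. The bounded forms are unchanged. The others keep their signs and stay at least $1$ in absolute value. The translated paths are thus Euler polygons with the same increments of $W$, and they are uniformly bounded. By the Arzel\`a--Ascoli theorem and Lemma \ref{lem:sol}, a subsequence converges, together with its signals, to a solution.

Along this solution, either $W$ drops by at least $c$ or the endpoint is $0$. The first case contradicts $W_{\rm end}>W_{\rm start}-c/2$. The second is possible only if all the forms were bounded. Then no translation took place, and it contradicts $W_{\rm end}>1$. This proves \eqref{eq:block}.

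After an initial segment, cut the time axis into blocks of between $K$ and $2K$ steps on which the graph is constant. By \eqref{eq:block}, $W\le2K\tau$ at the ends of all late blocks. Within a block, $\xi$ moves by $O(K\tau)$. The conclusion follows.
\end{proof}

\section{Examples}

The numbers below are computed from the theorems. No simulation is involved.

\subsection{A Ring and an Unbalanced Network}

Take the directed ring on three agents with the constant signals $r=(0,1,3)$. The tracker of \cite{CCR,LYH} becomes $\dot\eta_i=\alpha\sgn(\eta_{i-1}-\eta_i)$. The largest and smallest estimates approach each other at equal speeds, meet at $3/2$, and can rest there, whereas $\bar r=4/3$. So balance does not rescue that tracker. Here $\kappa\le1$, and Tracker I with $\beta=1$, $\gamma=3$ and $\alpha=11$ is exact from $t=9$ on. This remains true if the signals move at any speed up to $\bar f=1$.

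Next let $N=2k+1$ with $k\ge2$. Take the two-way path on $1,\dots,N$, and add the edges $(j,1)$ and $(N+1-j,N)$ for $3\le j\le k$. Define
\[
h_1=0,\quad h_2=1,\quad h_3=2,\quad h_{j+1}=3h_j-h_{j-1}\ \ (3\le j\le k),\quad h_{N+1-j}=2h_{k+1}-h_j\ \ (j\le k).
\]
Then $Qh$ vanishes except at the two ends, $\|Qh\|_1=2$, and $\osc(h)=2h_{k+1}\ge2^k$. By Theorem \ref{thm:limits}, every mass-passing scheme needs $\alpha\ge2^{(N-3)/2}\bar f$ on this graph. Tracker II is exact on it with no constant larger than $60N^2$.

\subsection{Demand Response Management}

Consider the five-user game of \cite[Section 5.2]{LYH}. The strategy sets are $[45,55]$, $[44,66]$, $[46,72]$, $[52,78]$ and $[56,84]$. User $i$ pays
\[
(x_i-45-5i)^2+\Big(0.04\sum_jx_j+5\Big)x_i ,
\]
and the coupled constraint is $\sum_ix_i=275$. With $A_i=1$ and $b_i=40+5i$, condition \eqref{eq:fbar} holds for $\bar f=95$.

Let the network switch arbitrarily among all strongly connected digraphs on five nodes, so that $\bar\kappa=24$ is valid. Tracker I with $\beta=95$, $\gamma=285$ and $\alpha>45600$ gives $T\le120/95$. Tracker II gives $T\le84/95$. From then on the users follow \eqref{eq:central} exactly, and they converge to $x_i^*=55+10(i-3)/2.04$. This is the equilibrium found in \cite{LYH} with two-way links.

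\section{Conclusions}

Exact average tracking, with states and messages of fixed dimension, is possible on arbitrarily switching strongly connected digraphs when the agents have out-degrees or labels. It is impossible when they have neither. As a consequence, players of an aggregative game with coupled constraints can act, after a finite time, exactly as they would with full information. Two questions remain open: whether the factor $N$ between the necessary and the sufficient mass-passing gains can be removed, and whether an exact tracker of fixed dimension without out-degrees can tolerate noisy links.

\end{document}
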